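# Self-Consuming Generative Models with Dependent Candidates Can Provably Be Steered by the Interface

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model retrained on the samples that users pick from pools of $K$ independent candidates improves the users' reward and preserves every feature independent of that reward. We ask what happens when each candidate is still an exact sample of the model, but the interface decides which candidates appear together. If candidates are pairwise independent and no real data is used, the long-run frequency of a reward-neutral feature changes by a factor of at most $eK$, whatever the reward. This order in $K$ is optimal. In contrast, an arbitrarily weak dependence between pairs gives the interface complete control of such features, exactly when the maximal reward has probability zero. The users' rewards keep the same law throughout. Finally, real data can remove the protection given by pairwise independence. With a small fraction of real data, nearly independent pools in which any $j$ candidates are exactly independent can take over the model. The threshold for this is a reward tail exponent of $1-1/j$.

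## 1 Introduction

Synthetic data often reaches the Web through an interface that displays several generations and lets a user keep one. Ferbach et al. (2024) model this as a Bradley–Terry choice among $K$ samples and prove that retraining on the chosen samples optimizes the users' reward. Each round of their loop reweights the data by a function of the reward alone. A style, viewpoint or demographic attribute that is independent of the reward therefore keeps its frequency forever.

Their $K$ samples are independent, but independence is a design decision. Candidates may share a latent variable, or be coupled to make a batch diverse (Vilnis et al., 2023; Corso et al., 2024). This gives the interface an influence that no test on single samples can reveal. *How far can it move future models merely by choosing which samples compete?*

**Main contributions.**

- Without real data, pairwise independence limits the interface's influence over infinitely many rounds to a factor $\Theta(K)$. Three-wise independence limits it to an absolute constant (Theorem 2.1).
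- Approximate independence gives no such guarantee. We determine when arbitrarily weak dependence gives complete control (Theorem 2.2). We also show that a fixed sampler that knows nothing about the reward can drive a style to extinction (Theorem 2.3).
- With real data, even $(K-1)$-wise independence can fail. We locate two thresholds, one in the real-data fraction (Theorem 2.4) and one in the tail of the reward (Theorem 2.5).

## 2 Iterative retraining with dependent candidates

**Notation and conventions.** Fix $K\ge2$ and put $n=K-1$. The real data has law $q$ on $\mathbb R^d$, and $p_0=q$. The reward $r$ is bounded, with $q$-essential supremum $r_*$. We write $w=e^{r-r_*}\in[w_-,1]$, where $w_->0$, and $W,W_i$ for the weights of random samples. The measure with density $f$ relative to $p$ is $fp$, and $p/q$ denotes a density. All proofs are in Appendix A.

**Pool model.** A *pool* at time $t$ is an exchangeable random vector $(x_1,\dots,x_K)$ whose coordinates all have law $p_t$. The user picks $x_i$ with probability $W_i/\sum_kW_k$. This rule ignores order, so exchangeability costs no generality. A pool is:

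- *$j$-wise independent* if any $j$ of its coordinates are independent;
- *$\varepsilon$-hidden*, for $0<\varepsilon<1$, if its density relative to $p_t^{\otimes K}$ lies in $[1-\varepsilon,1+\varepsilon]$ and the rewards $r(x_1),\dots,r(x_K)$ are exactly independent.

**Self-consuming loop.** Let $\lambda\in(0,\infty]$ be the ratio of curated to real data. Put $a=\lambda/(1+\lambda)$, with $a=1$ when $\lambda=\infty$. As in Ferbach et al. (2024), the model fits its training distribution exactly:

$$
p_{t+1}=(1-a)\,q+a\,H_t\,p_t,\qquad H_t(x)=\mathbb E\Big[\frac{KW_1}{W_1+\dots+W_K}\,\Big|\,x_1=x\Big].\tag{1}
$$

For independent pools, $H_t(x)=H_{p_t}(w(x))$, where

$$
H_p(w)=\mathbb E_{x_2,\dots,x_K\overset{\rm iid}{\sim}p}\Big[\frac{Kw}{w+W_2+\dots+W_K}\Big].
$$

We denote the independent loop by $p_t^\circ=u_t(w)\,q$ and write $H_t^\circ=H_{p_t^\circ}$. With hidden pools, induction shows that the reward has the same law under $p_t$ and $p^\circ_t$ for every $t$.

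An event is *neutral* if it is independent of $r$ under $q$. More generally, a *restyling* is a bounded function $\rho\ge0$ with $\mathbb E_q[\rho\mid r]=1$. An example is $\rho=\mathbf 1_A/q(A)$ for a neutral event $A$. Note that $\rho p_t^\circ$ is the independent loop that would have arisen from the real data $\rho q$.

### 2.1 Retraining on curated samples alone

Within any pool, the user's choice favors higher rewards, so no design makes the expected reward decrease. The question is what happens to everything else. We begin with a guarantee.

> **Theorem 2.1.** Let $\lambda=\infty$ and let all pools be pairwise independent. Then $\mathbb E_{p_t}[e^r]\to e^{r_*}$, and there are increasing functions $\Phi_t$ such that, for all $t$ and $q$-almost everywhere,
> $$\Phi_t(w)\le \frac{p_t}{q}\le \Big(1+\frac nw\Big)e^{1/w^2}\,\Phi_t(w).\tag{2}$$
> Every neutral event $A$ satisfies
> $$\frac{q(A)}{eK}\le\liminf_{t\to\infty}p_t(A)\le\limsup_{t\to\infty}p_t(A)\le eK\,q(A).\tag{3}$$
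> The last inequality can fail with $K/4$ in place of $eK$. For three-wise independent pools, (3) holds with $e^{3/2}$ in place of $eK$.

**Discussion.** A single round can already produce a bias of order $K$, and the interface may adapt its design in every round. Nevertheless these biases do not compound. Up to a summable error, the best treatment a sample can receive in round $t+1$ is no better than the worst treatment it could receive in round $t$. Favored samples thus get at most about one round ahead.

Pairwise independence has to be exact.

> **Theorem 2.2.** Let $\lambda=\infty$, $0<\varepsilon<1$ and $\pi=q(r=r_*)$.
>
> (a) If $\pi=0$, then for every restyling $\rho$ there are $\varepsilon$-hidden pools with $d_{\rm TV}(p_t,\rho p^\circ_t)\to0$.
>
> (b) If $\pi>0$, then all $\varepsilon$-hidden pools satisfy $\pi^{\varepsilon}\le p_t/p_t^\circ\le\pi^{-\varepsilon}$ on $\{r=r_*\}$ for every $t$, and $p_t(r=r_*)\to1$.

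**Discussion.** In case (a), any neutral event of positive probability can be driven to probability one without changing any reward statistic. The design shows favored samples next to slightly weaker rivals. The condition $\pi>0$ is the hypothesis under which Ferbach et al. (2024) prove KL convergence. It turns out to be exactly what makes the loop robust to hidden dependence.

That design uses the reward. A takeover can also happen by accident. Split the space into two styles $A_1,A_2$ of positive probability, and fix $\varepsilon\in[0,1)$ and $\tau_1,\tau_2\in[0,1]$. Consider the following *duplicating sampler*.

1. With probability $1-\varepsilon$, show $K$ independent samples.
2. Otherwise draw $x_1\sim p_t$, and let $A_i$ be its style. With probability $\tau_i$, show $K$ copies of $x_1$. With probability $1-\tau_i$, complete the pool with independent samples of $p_t(\cdot\mid A_i)$.

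> **Theorem 2.3.** Let $\lambda=\infty$ and use the duplicating sampler.
>
> (a) If the styles are neutral, $q(r=r_*)=0$, $\varepsilon>0$ and $\tau_1<\tau_2$, then $p_t(A_1)\to1$.
>
> (b) If $q(r\ge r_*-\delta\mid A_i)\sim c_i\delta^{\alpha_i}$ as $\delta\to0$, with $c_i,\alpha_i>0$, then
> $$\frac{1}{\log t}\log\frac{p_t(A_1)}{p_t(A_2)}\longrightarrow(1-\varepsilon)\Big(\frac{\alpha_2}{1-\varepsilon\tau_2}-\frac{\alpha_1}{1-\varepsilon\tau_1}\Big).$$

**Discussion.** The dependent pools contain a single style, so they never move mass between styles. However, the style that is duplicated more often improves more slowly, and it then loses in the independent pools.

### 2.2 Retraining on a mixture of real and curated samples

For $\lambda(K-1)<1$, Ferbach et al. (2024) prove $p_t/q\le1/(1-\lambda(K-1))$. Their argument uses only $H_t\le K$, so it applies to every pool. One might expect pairwise independence to give protection for all larger $\lambda$, since it does at $\lambda=\infty$. It does not.

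> **Theorem 2.4.** Let $K\ge3$ and $\lambda<\infty$.
>
> (a) If $\lambda(K-1)\le1$, then pairwise independent pools satisfy $p_t(A)\le\sqrt{q(A)}$ for all $t$ and all events with $q(A)\le1/4$.
>
> (b) If $\lambda(K-1)>1$, there is $c(K,\lambda)>0$ with the following property. For all $\varepsilon,\theta\in(0,1)$ there are a law $q$, a two-valued reward, a neutral event with $q(A)=\theta$, and $(K-1)$-wise independent $\varepsilon$-hidden pools such that $\liminf_tp_t(A)\ge c(K,\lambda)$.

For a fixed reward, the amount of independence needed is set by its upper tail.

> **Theorem 2.5.** Suppose $q(r\ge r_*-\delta)\asymp\delta^\alpha$ as $\delta\to0$, with $\alpha>0$. Let $1\le j\le K-1$ and $0<\varepsilon<1$.
>
> (a) If $\alpha>1-1/j$, then for every restyling $\rho$ one can choose, for each finite $\lambda$, $j$-wise independent $\varepsilon$-hidden pools so that
> $$\lim_{\lambda\to\infty}\ \limsup_{t\to\infty}\ d_{\rm TV}(p_t,\rho p_t^\circ)=0.$$
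>
> (b) If $\alpha<1-1/j$, then for $1\le\lambda<\infty$ all $j$-wise independent $\varepsilon$-hidden pools satisfy
> $$\limsup_{t\to\infty}d_{\rm TV}(p_t,p_t^\circ)\le C\lambda^{\frac1{1-\alpha}-j}.$$
> The exponent is negative, and $C$ depends only on $K$ and the law of the reward.

**Discussion.** For $j\ge2$, Theorems 2.1 and 2.5(a) show that a small amount of real data can turn a bounded influence into almost complete control. Real data keeps supplying weak samples, which the interface can assign as rivals indefinitely.

The threshold compares two time scales. The interface needs about $\lambda^j$ rounds to act on a line of descent. For $\alpha<1$, real data replaces that line after about $\lambda^{1/(1-\alpha)}$ rounds.

## 3 Related work

**Retraining on curated data.** Our setting is that of Ferbach et al. (2024), which follows work on uncurated loops (Bertrand et al., 2024). Zhao et al. (2025) add heterogeneous raters. For finite pools they prove contraction when the real fraction exceeds $1-1/K$, and they show that the purely synthetic loop is unstable under perturbations of the reward. Other extensions treat malicious curators (Wei and Zhang, 2025), several rewards (Falahati et al., 2026), several models (Zhang et al., 2026) and evolving preferences (Wei et al., 2026). To our knowledge, none varies the dependence within a pool. Here the reward, the choice rule and the law of each candidate given the model are all left untouched.

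**Dependent sampling and agenda control.** Arithmetic sampling (Vilnis et al., 2023) is a practical coupling with exact marginals. Benjamini et al. (2012) study the effect of limited independence on a single evaluation of a Boolean function; our question concerns its accumulation in a feedback loop. The power of choosing comparisons is classical in voting (McKelvey, 1976), where it comes from cyclic majorities. Our users share one reward. The pools in Lemma A.1 are perturbations of Farlie's (1960) type, and Theorem 2.5(b) uses the decomposition of Hoeffding (1948).

**Selection and mutation.** With independent pools and $K=\infty$, equation (1) is the model of Kingman (1978). Our decomposition into cohorts is borrowed from the renewal analysis of that model (Dereich and Mörters, 2013). For finite $K$ the renewal kernel depends on the trajectory, so we work with inequalities. Theorem 2.3 resembles second-order selection in biology (Tenaillon et al., 2001).

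## 4 Examples

These examples are consequences of the theorems, not simulations.

**Four images per query.** Let $K=4$, and let $A$ be neutral with $q(A)=10^{-6}$. With pairwise independent pools and no real data, its long-run frequency is below $1.1\cdot10^{-5}$.

Now suppose that $q$ has a positive continuous density on a cube of dimension $d\ge2$, and that $r$ is smooth with a unique, interior, nondegenerate maximum. Then $\alpha=d/2>2/3$. For every sufficiently small positive fraction of real data, the frequency of $A$ can be pushed above $0.99$, even though any three of the four images are exactly independent.

**Reversing the winner.** In Theorem 2.3(b), take $\alpha_1=50$, $\alpha_2=49.5$, $\tau_1=0$ and $\tau_2=1$. Style 2 has more near-optimal samples, and with independent pools the odds of style 1 are $t^{-1/2+o(1)}$. With $\varepsilon=0.05$ they are $t^{2+o(1)}$.

## 5 Conclusion and open questions

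Users determine which reward a curated loop improves, but the interface can determine what the resulting samples look like. Exact pairwise independence limits this influence in the purely synthetic loop. Approximate independence does not, and real data can remove the limit.

We have not found the best constant between $K/4$ and $eK$ in Theorem 2.1, or settled the critical case $\alpha=1-1/j$. Our results assume exact fitting and infinite samples, and the hidden designs use knowledge of the reward. The sample size at which steering overcomes sampling noise remains open.

## 6 Broader impacts

Auditing individual outputs and user satisfaction cannot certify that a curated dataset is free of interface bias. The joint law of the displayed candidates also matters. The constructions could inform deliberate manipulation, but Theorem 2.3 shows that the effect can arise without intent. Both possibilities argue for recording whole pools when curated data is released.

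## A Appendix: proofs

We use two elementary facts.

**(P1)** For every $p$ we have $\mathbb E_pH_p=1$. On $[w_-,1]$, the functions $H_p$, $H_p'$ and $(\log H_p)'$ lie between positive constants depending only on $K$ and $w_-$. This follows by differentiating $Kw/(w+z)$ for $z\in[nw_-,n]$.

**(P2)** If the likelihood ratio of two laws of $W$ is nondecreasing, the first *dominates* the second: it gives at least as large a mean to every nondecreasing function.

### A.1 Proof of Theorem 2.1

Let $m_t$ and $\sigma_t^2$ be the mean and variance of $W$ under $p_t$. Given $x_1=x$, every rival has law $p_t$. Apply Jensen's inequality to $z\mapsto Kw/(w+z)$, first over the conditional law and then over the $n$ rivals. This gives

$$
h_t(w):=\frac{Kw}{w+nm_t}\ \le\ H_t(x)\ \le\ \mathbb E_{p_t}\frac{Kw}{w+nW}=:\bar h_t(w).\tag{4}
$$

We also use the following identity for a positive variable $Y$ with mean $\mu$:

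$$
\mu\,\mathbb E\frac1Y=1+\mathbb E\frac{(Y-\mu)^2}{\mu Y}.\tag{5}
$$

**Growth of the mean.** Take $Y=W+nm_t$, whose mean is $Km_t$. Since $W^2/Y=Y-2nm_t+n^2m_t^2/Y$, equations (4) and (5) give

$$
m_{t+1}\ge\mathbb E_{p_t}\frac{KW^2}{Y}=m_t+\frac{n^2}{K}\,\mathbb E_{p_t}\frac{(W-m_t)^2}{Y}\ge m_t+\frac{n^2\sigma_t^2}{K(1+nm_t)}.\tag{6}
$$

So $m_t$ increases to a limit $m$. If $m<1$, then (4) makes the mass of $\{w\ge(1+m)/2\}$, which is initially positive, grow geometrically forever. Hence $m_t\to1$.

**Comparing consecutive rounds.** Let $\bar W$ be the average weight in the pool at time $t$. By concavity of $z\mapsto z/(w+nz)$,

$$
\bar h_{t+1}(w)=Kw\,\mathbb E\sum_{i}\frac{W_i}{K\bar W}\,\frac1{w+nW_i}\le Kw\,\mathbb E\frac1{w+n\bar W}.
$$

The variable $w+n\bar W$ is at least $w$ and has mean $w+nm_t\ge w(1+nm_t)$. By pairwise independence, its variance is $n^2\sigma_t^2/K$. Therefore (5) and (6) yield

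$$
\bar h_{t+1}(w)\le h_t(w)\Big(1+\frac{m_{t+1}-m_t}{w^2}\Big).
$$

Put $\Phi_t=\prod_{s<t}h_s$. For $t\ge1$,

$$
\Phi_t\le\frac{p_t}q\le\prod_{s<t}\bar h_s\le\frac{\bar h_0}{h_{t-1}}\,e^{1/w^2}\,\Phi_t .
$$

Since $\bar h_0\le K$ and $h_{t-1}\ge Kw/(w+n)$, this proves (2).

Let $I=\{w\ge1-\delta\}$, and let $C_\delta$ be the factor in (2) at $w=1-\delta$. Integrating (2) gives $p_t(I)/C_\delta\le\mathbb E_q\Phi_t\le1$. For a neutral event $A$, it follows that

$$
q(A)\,p_t(I)/C_\delta\le p_t(A)\le C_\delta\, q(A)+p_t(I^c).
$$

Since $p_t(I)\to1$, letting $t\to\infty$ and then $\delta\to0$ proves (3).

**Three-wise independence.** Given $x_1$, the total weight of the rivals now has variance $n\sigma_t^2$. By (5) and (6),

$$
\frac{H_t}{h_t}\le1+\frac{n\sigma_t^2}{w(w+nm_t)}\le1+\frac Kn\,\frac{m_{t+1}-m_t}{w^2}.
$$

As $K/n\le3/2$, the factor in (2) can be replaced by $e^{3/(2w^2)}$.

**Lower bound.** Let a sample consist of a fair sign and an independent mark of probability $\theta$. Let $A$ be the marked samples. The weight is $1$ for the sign $+$ and $w_-$ for the sign $-$.

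A uniform sign vector whose sum lies in $\{-1,0,1\}$ has pair correlation $-\kappa<0$. Define $\omega\in(0,1)$ by $\omega-2\theta+\theta^2=(1-\omega)\kappa$. Use the following pool at time $0$.

- With probability $1-\omega$, use such a sign vector and no marks.
- With probability $\omega$, mark $N\in\{0,1,2\}$ uniformly chosen positions, where $\mathbb P(N=1)=K\theta(1-n\theta)/\omega$ and $\mathbb P(N=2)=\binom K2\theta^2/\omega$. Marked positions get independent fair signs. All other positions share one further fair sign.

This is well defined for small $\theta$. One position is marked with probability $\theta$, and two given positions with probability $\theta^2$. Given the marks at two positions, their signs are fair and uncorrelated, hence independent. When both are unmarked, this is the equation defining $\omega$. So the pool is pairwise independent with marginals $q$.

A marked sample has no marked rival with probability $1-n\theta$. Its rivals are then all $+$ or all $-$, with equal probabilities. Thus $H_0\to(K+1)/2$ on $A\cap\{+\}$ as $\theta,w_-\to0$. Use independent pools afterwards. Then $p_t(A)\to p_1(A\mid+)\ge\theta H_0/2$, which exceeds $K\theta/4$ for small $\theta$ and $w_-$. ∎

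### A.2 Additional lemma: construction of hidden pools

Let $g_t=\mathbb E|W-W'|$, where $W,W'$ are independent weights under $p_t^\circ$.

> **Lemma A.1.** Let $1\le j\le K-1$, $0<\varepsilon<1$, and let $\rho\le M$ be a restyling. There are $j$-wise independent $\varepsilon$-hidden pools for which
> $$p_t=b_t(w)\,q+\big(u_t(w)-b_t(w)\big)\rho q,\qquad b_0=1,\qquad b_{t+1}=1-a+a\,b_tH_t^\circ(1-\eta_t),$$
> where $c\,\varepsilon g_t^j/M\le\eta_t(w)\le1/2$ and $c=c(K,w_-)>0$. In particular, $d_{\rm TV}(p_t,\rho p_t^\circ)\le\mathbb E_qb_t$.

*Proof.* Assume the representation at time $t$, with $s=b_t/u_t\in(0,1]$. Then $p_t=(s+(1-s)\rho)\,p_t^\circ$. Define

$$
\phi(x)=\frac1M\Big(\frac{\rho}{s+(1-s)\rho}-1\Big),\qquad\psi(w)=\mathbb E\,\mathrm{sign}(W'-w).
$$

Both functions take values in $[-1,1]$, and $\mathbb E\psi(W)=0$. Moreover $\phi p_t=b_t(\rho-1)q/M$, so $\mathbb E_{p_t}[\phi\mid w]=0$.

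Relative to $p_t^{\otimes K}$, give the pool the density

$$
1+\varepsilon\,\mathrm{Sym}\big[\phi(x_1)\psi(W_2)\cdots\psi(W_{j+1})\big],
$$

where Sym averages over permutations of the $K$ coordinates. Each term has centered factors in $j+1$ distinct coordinates, so any $j$ coordinates have law $p_t^{\otimes j}$. Each term also has mean zero given all the rewards, so the pool is $\varepsilon$-hidden.

For the same reason, only terms with $\phi$ at the first coordinate contribute to $H_t$. They form a fraction $1/K$ of the terms, so

$$
H_t=H_t^\circ+\frac\varepsilon K\,\phi\,\gamma,\qquad\gamma(w)=\mathbb E\frac{Kw\,\psi(W_2)\cdots\psi(W_{j+1})}{w+W_2+\dots+W_K},
$$

where the $W_i$ are now independent. Substituting in (1) gives the recursion with $\eta_t=\varepsilon\gamma/(KMH_t^\circ)$. Since $\gamma\le H_t^\circ$, we have $\eta_t\le1/2$.

Let $F$ be the distribution function of $W$. For smooth $f$,

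$$
\mathbb E[f(W)\psi(W)]=\mathbb E\big[(f(W)-f(W'))\mathbf 1_{W<W'}\big]=-\int f'\,F(1-F),
$$

and $\int F(1-F)=g_t/2$. Apply this identity in each of $W_2,\dots,W_{j+1}$. With $S\le K$ denoting the total weight, the mixed derivative of $Kw/S$ multiplied by $(-1)^j$ is $j!\,Kw/S^{j+1}\ge w/K^j$. Hence $\gamma\ge w_-(g_t/2K)^j$. This gives the lower bound on $\eta_t$, and also $0<b_{t+1}\le u_{t+1}$.

Finally, $d_{\rm TV}(p_t,\rho p_t^\circ)=\frac12\mathbb E_q[b_t|1-\rho|]\le\mathbb E_qb_t$. ∎

### A.3 Proof of Theorem 2.2

(a) By (P1), $d_{\rm TV}(p^\circ_{t+1},p_t^\circ)\le\mathbb E|H_t^\circ(W)-H_t^\circ(W')|\le Cg_t$. If $\sum g_t<\infty$, then $p_t^\circ$ converges in total variation to a law that is absolutely continuous relative to $q$. By Theorem 2.1, that law is carried by $\{w=1\}$, contradicting $\pi=0$.

Thus $\sum g_t=\infty$. Lemma A.1 with $j=1$ and $a=1$ gives

$$
d_{\rm TV}(p_t,\rho p_t^\circ)\le\exp\Big(-\frac{c\varepsilon}M\sum_{s<t}g_s\Big)\longrightarrow0.
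$$

(b) If $w(x)=1$, then $H_t(x)-1$ is the conditional mean of the nonnegative variable $K/\sum_iW_i-1$. The conditional density of the rivals relative to $p_t^{\otimes n}$ lies in $[1-\varepsilon,1+\varepsilon]$. Hence

$$
(1-\varepsilon)(H_t^\circ(1)-1)\le H_t(x)-1\le(1+\varepsilon)(H_t^\circ(1)-1).
$$

Bernoulli's inequality gives $H_t^\circ(1)^{1-\varepsilon}\le H_t(x)\le H_t^\circ(1)^{1+\varepsilon}$. Multiplying over rounds and using $u_t(1)\le1/\pi$ proves the bounds. By (P1), $u_t(w)\le e^{-ct(1-w)}/\pi$. Dominated convergence then gives $p_t(w<1)=p_t^\circ(w<1)\to0$. ∎

### A.4 Proof of Theorem 2.3

Write $p_t^i=p_t(\cdot\mid A_i)$ and $q^i=p_0^i$. On $A_i$,

$$
H_t=(1-\varepsilon)H_{p_t}+\varepsilon(1-\tau_i)H_{p_t^i}+\varepsilon\tau_i .\tag{7}
$$

By (P1), this function of $w$ has logarithmic derivative at least some $c>0$. So $p_t^i$ dominates the law proportional to $e^{ctw}q^i$. In both parts of the theorem, $w$ has essential supremum $1$ under $q^i$. Thus $W\to1$ in probability under $p_t^i$.

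It follows that $H_{p_t}$ and $H_{p_t^i}$ converge in $C^1[w_-,1]$ to $h(w)=Kw/(w+n)$. The function (7) therefore converges in $C^1$ to

$$
k_i=1-\kappa_i(1-h),\qquad\kappa_i=1-\varepsilon\tau_i .
$$

Summing logarithmic derivatives over rounds gives, uniformly in $w$,

$$
\big(\log(p_t^i/q^i)\big)'=(1+o(1))\,t\,(\log k_i)'.\tag{8}
$$

Also $p_{t+1}(A_i)/p_t(A_i)=\varepsilon+(1-\varepsilon)\mathbb E_{p_t^i}H_{p_t}\to1$. By the mean value theorem, the log-odds $L_t=\log(p_t(A_1)/p_t(A_2))$ satisfy

$$
L_{t+1}-L_t=(1-\varepsilon+o(1))\big(\mathbb E_{p_t^1}H_{p_t}-\mathbb E_{p_t^2}H_{p_t}\big).\tag{9}
$$

(a) Here $\kappa_2<\kappa_1$ and $k_2\ge k_1$, so $(\log k_2)'\le(\kappa_2/\kappa_1)(\log k_1)'$. Choose $\kappa_2/\kappa_1<\theta<\theta'<1$. Let $Q_\beta$ be the law of $W$ under the probability proportional to $k_1^\beta q$, and put $\Lambda(\beta)=\log\mathbb E_qk_1^\beta$.

By (8), (P2) and neutrality, the laws of $W$ are ordered by domination for large $t$:

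$$
p_t^1\succeq Q_{\theta't}\succeq Q_{\theta t}\succeq p_t^2 .
$$

For a small $c>0$, all the functions $H_{p_t}-c\log k_1$ are nondecreasing. Thus (9) gives $L_{t+1}-L_t\ge c'(\Lambda'(\theta't)-\Lambda'(\theta t))$ for large $t$, with $c'>0$. Since $\Lambda'$ is monotone and bounded, its sums and integrals differ by $O(1)$. Therefore

$$
L_t\ge c'\Big(\frac{\Lambda(\theta't)}{\theta'}-\frac{\Lambda(\theta t)}{\theta}\Big)-O(1)=-\frac{c'}\theta\log\mathbb E_q\big[f_t^{\theta/\theta'}\big]-O(1),
$$

where $f_t=k_1^{\theta't}/\mathbb E_qk_1^{\theta't}$. We have $f_t(w)\to0$ for every $w<1$, hence $q$-almost surely. As $\mathbb E_qf_t=1$ and $\theta<\theta'$, the variables $f_t^{\theta/\theta'}$ are uniformly integrable. Their means tend to zero, so $L_t\to\infty$.

(b) The variable $V=-\log k_i(W)$ satisfies $q^i(V\le\delta)\sim c\delta^{\alpha_i}$ for some $c>0$. Integration by parts gives

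$$
\mathbb E_{q^i}[V^le^{-\beta V}]\sim c\,\alpha_i\Gamma(\alpha_i+l)\,\beta^{-\alpha_i-l}\qquad(l=0,1,2;\ \beta\to\infty).
$$

So the mean of $1-k_i=V+O(V^2)$ under the law proportional to $k_i^\beta q^i$ is asymptotic to $\alpha_i/\beta$. By (8) and (P2), $p_t^i$ lies between two such laws with $\beta\sim t$. Hence $\mathbb E_{p_t^i}[1-k_i]\sim\alpha_i/t$.

Convergence in $C^1$ gives $H_{p_t}(1)-H_{p_t}(w)=(1+o(1))(1-k_i(w))/\kappa_i$ uniformly in $w$. Then (9) becomes

$$
L_{t+1}-L_t=\frac{(1-\varepsilon)(\alpha_2/\kappa_2-\alpha_1/\kappa_1)+o(1)}t ,
$$

and summing proves the claim. ∎

### A.5 Proof of Theorem 2.4

Note that $\lambda(K-1)\le1$ is equivalent to $aK\le1$.

(a) Let $x=p_t(A)$. The pool meets $A$ with probability at most

$$
\mathbb P(x_1\in A)+\sum_{i\ge2}\mathbb P(x_i\in A,\ x_1\notin A)=x+nx(1-x).
$$

This is increasing for $x\in[0,1/2]$. Put $v=\sqrt{q(A)}\le1/2$. If $x\le v$, then

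$$
p_{t+1}(A)\le(1-a)v^2+a\big(v+nv(1-v)\big)=v^2+aKv(1-v)\le v .
$$

Since $p_0(A)\le v$, induction concludes.

(b) Choose $v\in(0,1)$ with $\kappa:=aK/(1+2nv)>1$. Let $w\in\{v,1\}$, with $q(w=1)=\delta\le1/2$. Let $A$ be an independent event of probability $\theta$, and put $U_t=p_t^\circ(w=1)$.

In an independent pool, the probability of picking weight $1$ is nondecreasing in $U_t$. By (4), it is at least $KU_t/(1+n(U_t+v))$. Thus $U_{t+1}\ge\kappa\min(U_t,v)$, and $U_t\ge v$ for large $t$. Also $1-U_t\ge(1-a)/2$. So $g_t=2(1-v)U_t(1-U_t)$ is eventually bounded below by a positive constant independent of $\delta$.

Apply Lemma A.1 with $j=K-1$ and $\rho=\mathbf 1_A/\theta$. Eventually $\eta_t\ge\eta>0$, with $\eta$ independent of $\delta$. Since $u_t(1)=U_t/\delta$, the ratio $s_t=b_t(1)/u_t(1)$ eventually satisfies

$$
s_{t+1}\le\delta/v+(1-\eta)s_t .
$$

Taking $\delta\le v\eta/2$ gives $\limsup s_t\le1/2$. Finally $p_t(A)\ge U_t(1-s_t)$, so $\liminf p_t(A)\ge v/2$. ∎

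### A.6 Additional lemma: the age of the samples

Assume the tail condition of Theorem 2.5, and let $1\le\lambda<\infty$. Put $\nu=1-a$ and $z_k=(k+1)^{-\alpha}$. Constants now depend only on $K$ and the law of the reward. Unrolling the independent loop gives

$$
u_t=\sum_{s=0}^t\nu_s\prod_{i=s}^{t-1}aH_i^\circ,\qquad\nu_0=1,\quad\nu_s=\nu\ \ (s\ge1).\tag{10}
$$

We call the $s$-th term *cohort $s$*. It descends from the real data that entered at time $s$. Let $\mu_{t,s}$ be its integral against $q$, so that $\sum_s\mu_{t,s}=1$.

> **Lemma A.2.**
>
> (i) For every nonnegative nonincreasing sequence $(f_k)$, $\ \sum_{s=1}^t\mu_{t,s}f_{t-s}\le C\nu\sum_{k\ge0}z_kf_k$.
>
> (ii) $c\nu\le g_t\le C\nu+C/(t+1)$.
>
> (iii) If $\alpha<1$, then $u_t(w)\le C\nu^{-\alpha/(1-\alpha)}$ for all $t$ and $w$.

*Proof.* The tail condition and integration by parts give, for $\beta\ge0$,

$$
\mathbb E_qe^{-\beta(1-W)}\asymp(1+\beta)^{-\alpha},\qquad\mathbb E_q\big[(1-W)e^{-\beta(1-W)}\big]\le C(1+\beta)^{-\alpha-1}.
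$$

By (P1), $e^{-C(1-w)}\le H_i^\circ(w)/H_i^\circ(1)\le e^{-c(1-w)}$. With $y_t=\prod_{i<t}(aH_i^\circ(1))^{-1}$, it follows that

$$
\mu_{t,s}\asymp\nu_s\,\frac{y_s}{y_t}\,z_{t-s}.\tag{11}
$$

It also follows that the mean of $1-W$ within cohort $s$ is at most $C/(t-s+1)$.

(i) Fix $k$. Put $S_k=\sum_{i=0}^kz_i$ and $Y_t=\sum_{s=\max(1,t-k)}^t\mu_{t,s}$, so that $Y_0=0$. By Abel summation, it suffices to prove $Y_t\le C\nu S_k$.

Suppose that $Y_s\le1/2$ for all $s<t$, and take $s$ with $\max(1,t-k)\le s<t$. At time $s$, at least half the mass lies in cohorts $l$ with $l=0$ or $l<s-k$. For these cohorts, (11) gives

$$
\frac{\mu_{t,l}}{\mu_{s,l}}\ge c\,\frac{y_s}{y_t}\,\frac{z_{t-l}}{z_{s-l}}\ge c\,2^{-\alpha}\,\frac{y_s}{y_t}\,\frac{z_t}{z_s}.
$$

The second inequality is immediate for $l=0$. For $l<s-k$, it uses $t-l\le2(s-l)$ and $z_t\le z_s$.

The total mass at time $t$ is $1$, so $y_s/y_t\le Cz_s/z_t$. This bound also holds for $s=t$. Using (11) again, together with $z_iz_{t-i}/z_t\le2^\alpha z_{\min(i,t-i)}$, we obtain

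$$
Y_t\le C\nu\sum_{i=0}^{\min(k,t)}\frac{z_iz_{t-i}}{z_t}\le C_1\nu S_k .
$$

If $C_1\nu S_k\le1/2$, induction gives this bound for every $t$. Otherwise $Y_t\le1<2C_1\nu S_k$.

(ii) Since $p_t^\circ\ge\nu q$ and $W$ is not constant under $q$, we have $g_t\ge\nu\inf_z\mathbb E_q|W-z|\ge c\nu$. For the upper bound,

$$
g_t\le2\,\mathbb E_{p_t^\circ}[1-W]\le C\sum_{s=0}^t\frac{\mu_{t,s}}{t-s+1}.
$$

The term $s=0$ is at most $C/(t+1)$. Part (i) with $f_k=1/(k+1)$ bounds the rest by $C\nu$.

(iii) Put $\Sigma_t=\sum_{s=0}^t\nu_sy_s$, with $\Sigma_t=0$ for $t<0$. Then $u_t(w)\le u_t(1)=\Sigma_t/y_t$. For every integer $\ell\ge1$, summing (11) over the last $\ell$ cohorts gives

$$
y_t\ge c_0\,\ell^{-\alpha}(\Sigma_t-\Sigma_{t-\ell}).\tag{12}
$$

Let $\ell$ be the least positive integer with $c_0\nu(\ell-1)\ell^{-\alpha}\ge2$. Then $\ell\le C\nu^{-1/(1-\alpha)}$.

We claim that $\Sigma_t\ge2\Sigma_{t-\ell}$ for all $t\ge0$. This is trivial for $t<\ell$. Suppose it holds before some time $t\ge\ell$. Then (12) gives $y_s\ge\frac12c_0\ell^{-\alpha}\Sigma_{t-\ell}$ for each of the $\ell-1$ times $t-\ell<s<t$. Summing $\nu y_s$ over these times gives $\Sigma_t-\Sigma_{t-\ell}\ge\Sigma_{t-\ell}$, which proves the claim.

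Now (12) yields $\Sigma_t/y_t\le2\ell^\alpha/c_0$. ∎

### A.7 Proof of Theorem 2.5

(a) Use the pools of Lemma A.1. By Lemma A.2(ii), $\eta_t\ge\eta:=c\,\varepsilon\nu^j/M$. Unroll the recursion for $b_t$, compare it with (10), and apply Lemma A.2(i):

$$
\mathbb E_qb_t\le\sum_{s=0}^t\mu_{t,s}(1-\eta)^{t-s}\le(1-\eta)^t+C\nu\sum_{k\ge0}z_k(1-\eta)^k .
$$

Choose $\alpha'$ with $1-1/j<\alpha'<\min(\alpha,1)$. The last series is $O(\eta^{\alpha'-1})$. For fixed $\varepsilon$ and $M$, we conclude that

$$
\limsup_{t\to\infty}d_{\rm TV}(p_t,\rho p_t^\circ)=O\big(\nu^{1-j(1-\alpha')}\big).
$$

The exponent is positive, and $\nu\to0$ as $\lambda\to\infty$.

(b) Write the density of the pool as $1+\xi$, with $|\xi|\le1$, and take expectations under $p_t^{\otimes K}$. By $j$-wise independence, $\xi$ has mean zero given any $j$ coordinates. With $G=KW_1/\sum_iW_i$, we have $H_t-H_t^\circ=\mathbb E[\xi G\mid x_1]$.

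Let $\mathsf E_i$ integrate out coordinate $i$, and decompose

$$
G=\sum_{J\subset\{2,\dots,K\}}G_J,\qquad G_J=\prod_{i\in J}(I-\mathsf E_i)\prod_{i\ge2,\ i\notin J}\mathsf E_i\ G .
$$

If $|J|<j$, then $G_J$ depends on $x_1$ and at most $j-1$ other coordinates, so $\mathbb E[\xi G_J\mid x_1]=0$. For the remaining terms, the mixed derivatives of $G$ are bounded on $[w_-,1]^K$, which gives

$$
|G_J|\le C\prod_{i\in J}\mathbb E_{W'}|W_i-W'|,\qquad\mathbb E\big[|G_J|\,\big|\,x_1\big]\le Cg_t^{|J|}\le Cg_t^j .
$$

By (P1) and Lemma A.2(ii), $H_t\ge(1-C\nu^j)H_t^\circ$ for all $t\ge1/\nu$.

Let $D_t=\operatorname{ess\,sup}(1-p_t/p_t^\circ)_+$, which bounds $d_{\rm TV}(p_t,p_t^\circ)$. For $t\ge1/\nu$, equation (1) gives

$$
p_{t+1}^\circ-p_{t+1}\le(D_t+C\nu^j)\,aH_t^\circ p_t^\circ=(D_t+C\nu^j)\Big(1-\frac\nu{u_{t+1}}\Big)p_{t+1}^\circ .
$$

Lemma A.2(iii) now yields

$$
D_{t+1}\le\big(1-c\,\nu^{1/(1-\alpha)}\big)\big(D_t+C\nu^j\big).
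$$

Hence $\limsup_tD_t\le C\nu^{\,j-1/(1-\alpha)}$. Since $\nu\le1/\lambda$ and $j>1/(1-\alpha)$, the theorem follows. ∎
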